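\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amsfonts}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\I}{\mathrm{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\est}{\widetilde{\mathrm{I}}_{n,\alpha}(h,\varepsilon)}
\newcommand{\dl}{\,\mathrm{d}\lambda}

\begin{document}

\begin{center}
{\Large\bf Proving consistency of the grouped index of increase via comparing slopes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\begin{quote}
\textbf{Abstract.} We give a short proof of the theorem of Chen, Davydov, Gribkova and Zitikis on the consistency and convergence rate of the grouped index of increase. The estimator is exactly the index of a piecewise linear function whose slopes are averages of difference quotients. An elementary inequality then reduces the theorem to bounding the error of a single slope. The argument yields an explicit finite-sample bound and requires only uncorrelated measurement errors. It also extends consistency to all non-constant absolutely continuous functions.

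\medskip

{\it Key words and phrases:} index of increase, total variation, difference quotient, measurement errors, consistency.

\medskip

{\it 2020 MSC:} Primary: 62G05, 62G20; Secondary: 26A45, 62G08.
\end{quote}

\section{Introduction}
\label{intro}

Many arguments in insurance, economics and reliability require some function to be monotonic. When the function at hand is not, one wants to measure by how much it fails. For this purpose, Davydov and Zitikis (2017) have proposed an index of increase, which is the share of the total variation that comes from rises. The index has since been applied to student scores (Chen and Zitikis, 2017) and to control systems (e.g., Gribkova and Zitikis, 2018; and references therein).

When the function is observed with errors, its successive differences are dominated by noise. Chen et al.\ (2018) overcome this by averaging the observations within groups. Their main result, Theorem~4.1, says that the grouped index is consistent and gives its rate of convergence. Their proof, the only one known to us, passes from group averages to integrals, from these to function values on an irregular grid, and from sums over that grid back to integrals.

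In this paper we prove the theorem, for the same estimator and with the same rate, without these conversions. The tools are familiar. Studying a ratio $A/B$ through an expression $A-cB$ is a classical device (e.g., Fieller, 1954). Treating a scatterplot as a piecewise linear function in order to compute its index follows Chen and Zitikis (2017). Averaging difference quotients is a standard way to estimate a derivative (e.g., De Brabanter et al., 2013; Dai et al., 2016). Our contribution is to notice that the grouped index is exactly the plug-in estimator based on such averages, and to deduce the theorem from this.

Section~\ref{index} recalls the index, and Section~\ref{errors} specifies the model and the estimator. Section~\ref{consistency} states the theorem, whose entire proof is in Section~\ref{proof}, and then adds an extension. Section~\ref{conclude} compares the argument with the original one.

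\section{The index of increase}
\label{index}

Let $\lambda$ be the Lebesgue measure, and write $x_{+}:=\max\{x,0\}$. The total variation and the index of increase of an absolutely continuous function $h$ on $[0,1]$ are
\begin{equation}\label{def-index}
\Vert h\Vert:=\int_0^1|h'|\dl
\qquad\text{and}\qquad
\I(h):={1\over \Vert h\Vert}\int_0^1 (h')_{+}\dl .
\end{equation}
The index ranges from $0$, for non-increasing functions, to $1$, for non-decreasing ones.

The function to be assessed is always taken to be non-constant, since otherwise its index is undefined. This assumption is implicit in Chen et al.\ (2018). Data may nevertheless produce the ratio $0/0$, and we read it as $1/2$, both in (\ref{def-index}) and in (\ref{def-est}) below. Any other value in $[0,1]$ would serve equally well.

\section{Measurement errors and their averaging}
\label{errors}

The data are
\[
Y_i=h(t_i)+\varepsilon_i,\qquad t_i={i-1\over n-1},\qquad i=1,\dots,n,
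\]
where the errors have mean $0$ and variance $\sigma^2<\infty$. We assume that they are uncorrelated, which includes the i.i.d.\ case of Chen et al.\ (2018).

Given the grouping parameter $\alpha$, put $M=\lfloor n^{\alpha}\rfloor$ and $N=\lfloor n^{1-\alpha}\rfloor$, and let $n$ be large enough that $M\ge 2$. The groups and their averages are
\[
G_j=\{(j-1)N+1,\dots,jN\},\qquad
\widetilde Y_j={1\over N}\sum_{i\in G_j}Y_i,\qquad j=1,\dots,M,
\]
and the grouped index is
\begin{equation}\label{def-est}
\est:={\sum_{j=1}^{M-1}(\widetilde Y_{j+1}-\widetilde Y_j)_{+}\over
\sum_{j=1}^{M-1}|\widetilde Y_{j+1}-\widetilde Y_j|}.
\end{equation}
Each group is a translate of the preceding one. The time lag between them is
\begin{equation}\label{def-b}
b:=t_{i+N}-t_i={N\over n-1}\sim n^{-\alpha}.
\end{equation}

\section{Consistency}
\label{consistency}

Statement (\ref{rate}) below is Theorem~4.1 of Chen et al.\ (2018). We obtain it from the stronger bound (\ref{bound}).

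\begin{theorem}\label{th-1}
Suppose that $h$ is non-constant and differentiable on $[0,1]$, and that $|h'(s)-h'(t)|\le L|s-t|^{\gamma}$ for all $s,t\in[0,1]$, where $L<\infty$ and $\gamma\in(0,1]$. Let $\alpha\in(0,1/3)$. Then
\begin{equation}\label{bound}
\E\big|\est-\I(h)\big|\le {1\over \Vert h\Vert}
\bigg(L(4b)^{\gamma}+{\sigma\sqrt{2}\over b\sqrt{N}}\bigg).
\end{equation}
In particular, $\est$ converges to $\I(h)$ in probability as $n\to\infty$, and
\begin{equation}\label{rate}
\est-\I(h)=O_{\mathbf{P}}\big(n^{-\min\{\alpha\gamma,\,(1-3\alpha)/2\}}\big).
\end{equation}
\end{theorem}

The two terms in parentheses in (\ref{bound}) come from the bias and the standard deviation of one slope $(\widetilde Y_{j+1}-\widetilde Y_j)/b$. For $\sigma>0$, the restriction $\alpha<1/3$ says precisely that this standard deviation tends to zero. The two terms have the same order when $\alpha=1/(3+2\gamma)$, which is the value singled out by Chen et al.\ (2018).

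\subsection{Proof of Theorem \ref{th-1}}
\label{proof}

We first show that functions with close slopes have close indices.

\begin{lemma}\label{le-1}
If $f$ and $h$ are absolutely continuous on $[0,1]$ and $\Vert h\Vert>0$, then
\[
|\I(f)-\I(h)|\le {\Vert f-h\Vert\over \Vert h\Vert}.
\]
\end{lemma}

\begin{proof}
The function $\ell(x):=x_{+}-\I(f)|x|$ is $1$-Lipschitz, because its two slopes $\I(f)$ and $1-\I(f)$ lie in $[0,1]$. By definition (\ref{def-index}),
\[
\int_0^1\ell(f')\dl=0
\qquad\text{and}\qquad
\int_0^1\ell(h')\dl=\big(\I(h)-\I(f)\big)\Vert h\Vert .
\]
These two integrals differ by at most $\int_0^1|f'-h'|\dl=\Vert f-h\Vert$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-1}]
Let $f_n$ be the continuous function on $[0,1]$ with $f_n(0)=0$ and with the slope $(\widetilde Y_{j+1}-\widetilde Y_j)/b$ on the cell
\[
C_j:=\Big({j-1\over M-1},{j\over M-1}\Big),\qquad j=1,\dots,M-1 .
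\]
The cells have equal lengths, and so $\I(f_n)=\est$.

Fix $t\in C_j$. We pair each $i\in G_j$ with $i+N\in G_{j+1}$. The mean-value theorem gives $h(t_{i+N})-h(t_i)=b\,h'(\xi_i)$ for some $\xi_i\in(t_i,t_{i+N})$, and therefore
\begin{equation}\label{slope}
f_n'(t)-h'(t)={1\over N}\sum_{i\in G_j}\big(h'(\xi_i)-h'(t)\big)
+{1\over bN}\sum_{i\in G_j}(\varepsilon_{i+N}-\varepsilon_i).
\end{equation}

Every $\xi_i$ is within $4b$ of $t$. Indeed, from $MN\le n<(M+1)(N+1)$ and $M\le N$ we get $(M-1)N\le n-1\le (M+2)N$, that is,
\begin{equation}\label{round}
b\le {1\over M-1}\le b+{3b\over M-1}.
\end{equation}
Hence $t\in[(j-1)b,(j+3)b]$, whereas $\xi_i\in[(j-1)b,(j+1)b]$.

The first term on the right-hand side of (\ref{slope}) is thus at most $L(4b)^{\gamma}$ in absolute value. The second involves $2N$ distinct errors, so it has mean $0$ and variance $2\sigma^2/(b^2N)$. Bounding its expected absolute value by its standard deviation and integrating over $t$, we obtain
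\begin{equation}\label{tv}
\E\Vert f_n-h\Vert=\int_0^1\E|f_n'-h'|\dl
\le L(4b)^{\gamma}+{\sigma\sqrt{2}\over b\sqrt{N}} .
\end{equation}
Lemma~\ref{le-1} now gives (\ref{bound}). Since $b\sim n^{-\alpha}$ and $b\sqrt{N}\sim n^{(1-3\alpha)/2}$, Markov's inequality gives (\ref{rate}), and consistency follows because $0<\alpha<1/3$.
\end{proof}

\subsection{Consistency without H\"older continuity}

Smoothness is needed only for the rate. The following addition to Theorem~\ref{th-1} covers every function for which the index has been defined.

\begin{proposition}\label{prop-1}
If $h$ is non-constant and absolutely continuous on $[0,1]$, and $\alpha\in(0,1/3)$, then $\E|\est-\I(h)|\to 0$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Take a polynomial $q$ and put $r=h-q$. Construct $q_n$ from the values $q(t_i)+\varepsilon_i$ in the same way as $f_n$ was constructed from the $Y_i$'s. Bound (\ref{tv}), applied to $q$, shows that $\E\Vert q_n-q\Vert\to 0$. The errors cancel in $f_n-q_n$, and so
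\[
\Vert f_n-q_n\Vert
\le {1\over (M-1)b}\cdot{1\over N}\sum_{k=1}^{N}\sum_{j=1}^{M-1}
\big|r(t_{k+jN})-r(t_{k+(j-1)N})\big|
\le 4\Vert r\Vert ,
\]
because each inner sum is at most $\Vert r\Vert$, and $1/((M-1)b)\le 4$ by (\ref{round}). The triangle inequality yields
\[
\limsup_{n\to\infty}\E\Vert f_n-h\Vert\le 5\Vert r\Vert=5\int_0^1|h'-q'|\dl .
\]
Polynomials are dense in $L^1[0,1]$, so the right-hand side can be made arbitrarily small. An application of Lemma~\ref{le-1} completes the proof.
\end{proof}

\section{Summary and concluding notes}
\label{conclude}

Chen et al.\ (2018, Section~4.3) approximate each group average of $h$ by an integral, with a remainder that is carried through the proof. They then write that integral as a value of $h$ at an unspecified point. A separate lemma, itself proved by two successive approximations, handles sums over the resulting irregular grid. Finally, the expansions of the numerator and of the random denominator are divided.

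In the present proof, the exact identity (\ref{slope}) replaces the whole chain of approximations, and H\"older continuity is used once. Lemma~\ref{le-1} replaces the division of expansions. Its denominator $\Vert h\Vert$ is not random, which is why the finite-sample bound (\ref{bound}) comes at no extra cost. The second-moment estimate of the noise is the same as in the original proof, and both proofs rely on the mean-value theorem and on the Lipschitz property of $x_{+}$ and $|x|$.

\section*{References}

\begin{description}
\item Chen, L., Davydov, Y., Gribkova, N., and Zitikis, R. (2018). Estimating the index of increase via balancing deterministic and random data. \textit{Mathematical Methods of Statistics}, 27, 83--102. arXiv:1712.09661.

\item Chen, L., and Zitikis, R. (2017). Measuring and comparing student performance: a new technique for assessing directional associations. \textit{Education Sciences}, 7, Article 77.

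\item Dai, W., Tong, T., and Genton, M.G. (2016). Optimal estimation of derivatives in nonparametric regression. \textit{Journal of Machine Learning Research}, 17, 1--25.

\item Davydov, Y., and Zitikis, R. (2017). Quantifying non-monotonicity of functions and the lack of positivity in signed measures. \textit{Modern Stochastics: Theory and Applications}, 4, 219--231.

\item De Brabanter, K., De Brabanter, J., De Moor, B., and Gijbels, I. (2013). Derivative estimation with local polynomial fitting. \textit{Journal of Machine Learning Research}, 14, 281--301.

\item Fieller, E.C. (1954). Some problems in interval estimation. \textit{Journal of the Royal Statistical Society, Series B}, 16, 175--185.

\item Gribkova, N., and Zitikis, R. (2018). Assessing transfer functions in control systems. arXiv:1805.10633.
\end{description}

\end{document}
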